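\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{algorithmic}
\usepackage{algorithm}
\numberwithin{algorithm}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ybar}{\bar{y}}
\newcommand{\Lrho}{\mathcal{L}_\rho}

\title{Convergence Rates for Partial Linearization\\ via Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the partial-linearization algorithms that Qin and Goldfarb introduced for learning with overlapping group penalties. Their iteration complexity theorem for APLM-S is proved in the classical way: one shows that the objective values decrease, sums a distance inequality over the iterations, and combines the two facts. In this paper, we replace that argument by a three-line induction which removes the first step of the run. It needs neither monotonicity nor summation, and it treats regular and skipping iterations alike. The same three lines improve the bound by a factor that tends to two, and a one-dimensional example shows that the improved bound is asymptotically exact. We also supply a short proof of the $O(1/k^2)$ bound for FISTA-p, which Qin and Goldfarb state without proof.
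\end{abstract}

\section{Introduction}\label{sec:intro}
When the features of a regression problem come in known groups, a penalty on the norms of the groups lets a model discard a whole group at once \cite{yuanlin,jenatton}. This leads to the problem
\begin{equation}\label{eq:model}
  \min_{x\in\mathbb{R}^m}\ \frac12\|Ax-b\|^2+\lambda\sum_{s\in\mathcal{S}}w_s\|x_s\|_{\nu},\qquad \nu\in\{2,\infty\},
\end{equation}
in which the groups $s\in\mathcal{S}$ may overlap. Qin and Goldfarb \cite{qg} solve \eqref{eq:model} by an augmented Lagrangian method. Its subproblems ask for the minimum of a convex function $F(x,y)=f(x,y)+g(y)$, and their algorithms for these subproblems minimize exactly over $x$ while linearizing in $y$.

The central result proved in \cite{qg}, Theorem 3.1, concerns the alternating partial linearization method with skipping (APLM-S). It states that after $k$ iterations with step size $\rho$, of which $k_n$ involve no skipping,
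\begin{equation}\label{eq:qg}
  F(x^k,\ybar^k)-F(x^*,y^*)\le\frac{\|\ybar^0-y^*\|^2}{2\rho(k+k_n)},
\end{equation}
where $(x^*,y^*)$ minimizes $F$. The admissible values of $\rho$ depend only on the smoothness of $f$ in $y$. Their Theorem 3.2 gives an $O(1/k^2)$ bound of the same kind for an accelerated method, FISTA-p. In this paper, we give a simpler proof of \eqref{eq:qg}, and we prove both theorems from first principles.

\subsection{Related Work}
Beck and Teboulle \cite{bt} analyze the proximal gradient method through a one-step inequality that holds at every test point. They use it at two points in each iteration: at the previous iterate, to show descent, and at a minimizer, to obtain a telescoping sum. This is also the textbook proof \cite[Theorem 10.21]{beck}. Goldfarb et al.\ \cite[Lemma 2.2 and Theorem 2.3]{gms} extend it to alternating linearization with skipping, and Qin and Goldfarb \cite[Appendices A and B]{qg} adapt that extension to partial splitting. We know of no other proof of \eqref{eq:qg}.

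Zamani and Glineur \cite{zg} bound the last iterate of the subgradient method by letting the test point move through convex combinations of the iterates. Liu and Zhou \cite{lz} apply this device to stochastic composite problems, and we borrow it as well. Closest to our argument is the work of Condat and Richt\'arik \cite{cr}. Developing an observation that they attribute to Grimmer and Shen, they use the Moreau envelope as a potential, with a parameter proportional to the length of the remaining run. Our induction hypothesis is a bound by such an envelope. Their Lemma 3.2 combines smooth interpolation and subgradient inequalities with a sum-of-squares identity in six vectors. It recovers the exact constant $1/(4\rho k)$ of Teboulle and Vaisbourd \cite{tv} for the proximal gradient method. These two analyses do not cover the steps of APLM-S that linearize the non-smooth function.

For accelerated methods, the shortest proof that we know tests the one-step inequality at a convex combination of the current iterate and a minimizer; see Tseng \cite{tseng} and, for a recent account, Bauschke and Moursi \cite[Appendix A]{bm}. Hong et al.\ \cite{hong} accelerate a two-block method by eliminating one block, and Chambolle and Pock \cite{cp} accelerate alternating minimization under a quadratic coupling. In our setting, eliminating $x$ and quoting the FISTA theorem would bound only $\min_xF(x,\ybar^k)$. This can be smaller than $F(x^k,\ybar^k)$, since $x^k$ is computed before $\ybar^k$.

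\subsection{Our Contributions}
We view a run of APLM-S as a chain of $N=k+k_n$ steps of a single kind, and we argue by induction on the length of the chain. The results are as follows.
\begin{itemize}
  \item We prove \eqref{eq:qg} with one use of the one-step inequality and one use of convexity per step (Appendix \ref{sec:pf_thm}). The one-step inequality itself is proved for both kinds of update by completing one square (Appendix \ref{sec:pf_lemma}).
  \item We show that the same induction allows $N$ in \eqref{eq:qg} to be replaced by $2N-H_N$, where $H_N=1+\frac12+\cdots+\frac1N$. An example shows that nothing larger than $2N-1$ is possible.
  \item We derive the bound for FISTA-p from the same lemma (Appendix \ref{sec:pf_fista}). This part uses the known argument of \cite{tseng}, arranged as a contraction. We claim a new argument only for \eqref{eq:qg} and its improvement.
\end{itemize}

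\section{The Augmented Lagrangian Subproblem}\label{sec:setting}
In \cite{qg}, a vector $y=Cx\in\mathbb{R}^M$ holds one copy of each feature for every group that contains it. For a fixed multiplier $v$ and a parameter $\mu>0$, the augmented Lagrangian of \eqref{eq:model} is $F(x,y)=f(x,y)+g(y)$, where
\begin{equation}\label{eq:fg}
  f(x,y)=\frac12\|Ax-b\|^2-v^T(Cx-y)+\frac1{2\mu}\|Cx-y\|^2,\qquad
  g(y)=\lambda\sum_{s}w_s\|y_s\|_\nu .
\end{equation}
We do not need this special form. Throughout, we assume only the following.
\begin{itemize}
  \item $f:\mathbb{R}^m\times\mathbb{R}^M\to\mathbb{R}$ is convex and differentiable, and $g$ is closed, proper and convex.
  \item For every $x$, the map $\nabla_yf(x,\cdot)$ is Lipschitz with constant $L_y(f)$, and $0<\rho\le1/L_y(f)$.
  \item The minimizers that the algorithms call for exist.
\end{itemize}
For \eqref{eq:fg}, these conditions hold whenever $0<\rho\le\mu$. We write
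\[
  Q(d):=\frac{\|d\|^2}{2\rho},\qquad
  \Lrho(x,y,\ybar,\gamma):=f(x,y)+g(\ybar)+\gamma^T(\ybar-y)+Q(\ybar-y).
\]
Integrating $\nabla_yf(x,\cdot)$ along the segment from $z$ to $y$ gives the usual upper bound
\begin{equation}\label{eq:upper}
  f(x,y)\le f(x,z)+\nabla_yf(x,z)^T(y-z)+Q(y-z),
\end{equation}
which is our only use of the Lipschitz condition.

\section{Convergence Rates of the Partial-Linearization Methods}\label{sec:methods}

\subsection{APLM-S}
Algorithm \ref{alg:aplms} is the method of \cite{qg}. An iteration is \textit{skipping} if Line \ref{line:skip} is executed, and \textit{regular} otherwise.

\begin{algorithm}
\caption{APLM-S}\label{alg:aplms}
\begin{algorithmic}[1]
\STATE Start from $\ybar^0$ and $\gamma^0$ with $-\gamma^0\in\partial g(\ybar^0)$.
\FOR{$k=0,1,\ldots$}
  \STATE $(x^{k+1},y^{k+1})\gets\arg\min_{x,y}\Lrho(x,y,\ybar^k,\gamma^k)$
  \IF{$F(x^{k+1},y^{k+1})>\Lrho(x^{k+1},y^{k+1},\ybar^k,\gamma^k)$}
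    \STATE $y^{k+1}\gets\ybar^k$ and $x^{k+1}\gets\arg\min_xf(x,\ybar^k)$ \label{line:skip}
  \ENDIF
  \STATE $\ybar^{k+1}\gets\arg\min_{\ybar}\Lrho\big(x^{k+1},y^{k+1},\ybar,\nabla_yf(x^{k+1},y^{k+1})\big)$ \label{line:ybar}
  \STATE $\gamma^{k+1}\gets\nabla_yf(x^{k+1},y^{k+1})+(\ybar^{k+1}-y^{k+1})/\rho$ \label{line:gamma}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $u^+=(x^+,y^+)$ a \textit{step from} $z\in\mathbb{R}^M$ if
\begin{equation}\label{eq:step}
  F(u^+)+Q(y-y^+)\le F(u)+Q(y-z)\qquad\text{for all }u=(x,y).
\end{equation}
A \textit{chain from} $z$ is a finite sequence of points in which the first is a step from $z$ and each later one is a step from the $y$-component of its predecessor. The next lemma is the part of \cite[Lemma 3.1]{qg} that we need. We prove it in full.

\begin{lem}\label{lem:step}
In each of the following cases, $(x^+,y^+)$ is a step from $z$.
\begin{enumerate}
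  \item[(i)] $\nabla_xf(x^+,z)=0$, and $y^+$ minimizes $\Lrho(x^+,z,\cdot\,,\nabla_yf(x^+,z))$.
  \item[(ii)] $-\gamma\in\partial g(z)$, the point $(x^+,y^+)$ minimizes $\Lrho(\cdot\,,\cdot\,,z,\gamma)$, and $F(x^+,y^+)\le\Lrho(x^+,y^+,z,\gamma)$.
\end{enumerate}
\end{lem}
\begin{proof}
The proof is in Appendix \ref{sec:pf_lemma}.
\end{proof}

We state the complexity bound for every test point $(x,y)$, because this is what makes the induction work. The bound for the last $N-1$ steps is applied to a test point that has been moved a fraction $1/N$ of the way toward the first step. Taking $(x,y)=(x^*,y^*)$ gives \eqref{eq:qg}.

\begin{thm}\label{thm:aplms}
Let $k\ge1$, suppose that $k_n$ of the first $k$ iterations of Algorithm \ref{alg:aplms} are regular, and put $N=k+k_n$. Then
\begin{equation}\label{eq:aplms}
  F(x^k,\ybar^k)\le F(x,y)+\frac{\|\ybar^0-y\|^2}{2\rho N}\qquad\text{for all }(x,y).
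\end{equation}
Moreover, \eqref{eq:aplms} remains true with $2N-H_N$ in place of $N$.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{sec:pf_thm}.
\end{proof}

\subsection{ISTA-p}
ISTA-p is the version of Algorithm \ref{alg:aplms} that always skips, so that it repeats Lines \ref{line:skip} and \ref{line:ybar}. By Lemma \ref{lem:step}(i), its first $k$ iterates $(x^j,\ybar^j)$ form a chain from $\ybar^0$. Appendix \ref{sec:pf_thm} treats arbitrary chains, so we obtain the following sharpening of \cite[Corollary 3.1]{qg}.

\begin{cor}\label{cor:istap}
For all $k\ge1$ and all $(x,y)$, the iterates of ISTA-p satisfy
\[
  F(x^k,\ybar^k)\le F(x,y)+\frac{\|\ybar^0-y\|^2}{2\rho(2k-H_k)}.
\]
\end{cor}

\subsection{FISTA-p}
Algorithm \ref{alg:fistap} takes the step of ISTA-p from an extrapolated point. The listing of FISTA-p in \cite{qg} leaves $t_0$ unspecified, and we use the standard initial value $1$ from \cite{bt}.

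\begin{algorithm}
\caption{FISTA-p}\label{alg:fistap}
\begin{algorithmic}[1]
\STATE Start from $(x^0,\ybar^0)$, with $z^0=\ybar^0$ and $t_0=1$.
\FOR{$k=0,1,\ldots$}
  \STATE $x^{k+1}\gets\arg\min_xf(x,z^k)$
  \STATE $\ybar^{k+1}\gets\arg\min_{\ybar}\Lrho\big(x^{k+1},z^k,\ybar,\nabla_yf(x^{k+1},z^k)\big)$
  \STATE $t_{k+1}\gets\big(1+\sqrt{1+4t_k^2}\big)/2$ \label{line:t}
  \STATE $z^{k+1}\gets\ybar^{k+1}+\frac{t_k-1}{t_{k+1}}(\ybar^{k+1}-\ybar^k)$ \label{line:z}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fistap}
If $(x^*,y^*)$ minimizes $F$, then for all $k\ge1$ the iterates of Algorithm \ref{alg:fistap} satisfy
\begin{equation}\label{eq:fistap}
  F(x^k,\ybar^k)-F(x^*,y^*)\le\frac{2\|\ybar^0-y^*\|^2}{\rho(k+1)^2}.
\end{equation}
\end{thm}
\begin{proof}
The proof is in Appendix \ref{sec:pf_fista}.
\end{proof}

Qin and Goldfarb also mention an accelerated method with regular iterations, FAPLM-S, but do not write it out. Remark \ref{rem:faplms} extends \eqref{eq:fistap} to iterations of that kind.

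\section{An Example and Comments}

\subsection{A one-dimensional example}
Take $m=M=1$, $A=b=v=0$ and $C=\lambda=w_s=\mu=\rho=1$ in \eqref{eq:fg}. Then $F(x,y)=\frac12(x-y)^2+|y|$, and the minimizer is $(0,0)$.

Suppose that $\ybar^j\ge3$ and $\gamma^j=-1$. Algorithm \ref{alg:aplms} first computes $x^{j+1}=y^{j+1}=\ybar^j-1$. At this point $\Lrho$ exceeds $F$ by $\frac12$, so the iteration is regular. It ends with $\ybar^{j+1}=\ybar^j-2$ and $\gamma^{j+1}=-1$. Now fix $k\ge1$, let $N=2k$, and start from $\ybar^0=2N-1$. The first $k$ iterations are regular and lead to $(x^k,\ybar^k)=(N,N-1)$. Hence
\[
  F(x^k,\ybar^k)-F(0,0)=N-\frac12=\frac{|\ybar^0|^2}{2\rho(2N-1)}.
\]
ISTA-p, started from $2N-1$, reaches the same point in $N$ iterations. Thus the quantity $2N-H_N$ in Theorem \ref{thm:aplms}, and its counterpart in Corollary \ref{cor:istap}, cannot be raised above $2N-1$. The difference between the two is at most $\ln N$.

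\subsection{Comments on the proofs}
The proof in \cite{qg} derives the two halves of the one-step inequality separately. It then sums over the regular and the skipping iterations, proves three descent inequalities, and uses them to compare two sums of objective values with the final value. The bookkeeping shrinks once the run is written as a chain. Even then, the classical argument keeps two parts, a descent estimate and a distance estimate, which must be combined by a sum or by a Lyapunov function.

Appendix \ref{sec:pf_thm} has only one part. The statement carried through the induction is the desired bound itself, and the values of $F$ at consecutive iterates are never compared. In exchange, we use the convexity of $F$ once per step. The improved constant requires only a different weight in that convex combination.

\section{Conclusion}
We have proved the complexity bounds of Qin and Goldfarb for APLM-S, ISTA-p and FISTA-p under their hypotheses. For the first two methods, removing the first step of the run gives a shorter argument than descent and summation, together with an asymptotically exact constant. The induction uses only \eqref{eq:step} and convexity, so it applies to any method whose iterates form a chain for a convex objective.

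\appendix
\section{Proof of Lemma \ref{lem:step}}\label{sec:pf_lemma}
Let $(y_f,y_g)=(z,y^+)$ in case (i), and $(y_f,y_g)=(y^+,z)$ in case (ii). In both cases, the hypotheses and the first-order optimality conditions give vectors $p$ and $q$ with
\[
  \nabla f(x^+,y_f)=(0,p),\qquad q\in\partial g(y_g),\qquad y^+=z-\rho(p+q),
\]
where $q=-\gamma$ in case (ii). As in \cite{bt,gms}, we add the two tangent planes. Their sum does not depend on $x$, and by convexity
\[
  \ell(y):=f(x^+,y_f)+p^T(y-y_f)+g(y_g)+q^T(y-y_g)\le F(x,y)\qquad\text{for all }(x,y).
\]
In both cases the minimized value of $\Lrho$ equals $\ell(y^+)+Q(y^+-z)$. This value is at least $F(x^+,y^+)$, by \eqref{eq:upper} in case (i) and by hypothesis in case (ii). Since $\nabla\ell=(z-y^+)/\rho$, completing the square gives
\begin{align*}
  F(x^+,y^+)+Q(y-y^+)&\le\ell(y^+)+Q(y^+-z)+Q(y-y^+)\\
  &=\ell(y)+Q(y-z)\ \le\ F(x,y)+Q(y-z).\tag*{$\Box$}
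\end{align*}

\section{Proof of Theorem \ref{thm:aplms}}\label{sec:pf_thm}
By Line \ref{line:gamma}, the optimality condition of Line \ref{line:ybar} reads $-\gamma^{j+1}\in\partial g(\ybar^{j+1})$. Hence $-\gamma^j\in\partial g(\ybar^j)$ for all $j\ge0$. Also $\nabla_xf(x^{j+1},y^{j+1})=0$, because $x^{j+1}$ always minimizes $f(\cdot\,,y^{j+1})$. By Lemma \ref{lem:step}, $(x^{j+1},\ybar^{j+1})$ is therefore a step from $y^{j+1}$. In a skipping iteration $y^{j+1}=\ybar^j$, and in a regular one $(x^{j+1},y^{j+1})$ is a step from $\ybar^j$. So $(x^k,\ybar^k)$ ends a chain of $N$ steps from $\ybar^0$.

It remains to show that the last point $\hat u$ of any chain of $N$ steps from any $z$ satisfies
\begin{equation}\label{eq:chain}
  F(\hat u)\le F(u)+\frac{Q(y-z)}{N}\qquad\text{for all }u=(x,y)\text{ with }F(u)<\infty.
\end{equation}
For $N=1$ this follows from \eqref{eq:step}. For $N\ge2$, let $u^+=(x^+,y^+)$ be the first step, and put $\theta=1/N$. The other $N-1$ steps form a chain from $y^+$. Apply the induction hypothesis to that chain at the point $(1-\theta)u+\theta u^+$. Using in turn the convexity of $F$, the inequality $(1-\theta)^2/(N-1)\le\theta$, and \eqref{eq:step}, we get
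\begin{align*}
  F(\hat u)&\le(1-\theta)F(u)+\theta F(u^+)+\frac{(1-\theta)^2}{N-1}\,Q(y-y^+)\\
  &\le(1-\theta)F(u)+\theta\big(F(u^+)+Q(y-y^+)\big)\\
  &\le F(u)+\theta\,Q(y-z).
\end{align*}
This proves \eqref{eq:chain}, and with it \eqref{eq:aplms} and \eqref{eq:qg}.

For the improved bound, let $a_N=2N-H_N$, so that $a_1=1$ and $a_N\ge N$. Replace the denominators $N$ and $N-1$ above by $a_N$ and $a_{N-1}$, and take $\theta=1/a_N$. The same three lines apply, because
\[
  \frac{(1-\theta)^2}{\theta}=a_N-2+\frac1{a_N}\le a_N-2+\frac1N=a_{N-1}.\tag*{$\Box$}
\]

\section{Proof of Theorem \ref{thm:fistap}}\label{sec:pf_fista}
Write $u^k=(x^k,\ybar^k)$ and $u^*=(x^*,y^*)$, and subtract a constant so that $F(u^*)=0$. Define
\[
  c^k=\Big(1-\frac1{t_k}\Big)u^k+\frac1{t_k}u^*,\qquad E_k=F(c^k)+Q(c^k_y-z^k),
\]
where $c^k_y$ is the $y$-component of $c^k$. By Lemma \ref{lem:step}(i), $u^{k+1}$ is a step from $z^k$, so
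\begin{equation}\label{eq:E}
  F(u^{k+1})+Q(c^k_y-\ybar^{k+1})\le E_k.
\end{equation}
Let $r=t_k/t_{k+1}$. Line \ref{line:t} of Algorithm \ref{alg:fistap} gives $1-1/t_{k+1}=r^2$, so $F(c^{k+1})\le r^2F(u^{k+1})$ by convexity. Line \ref{line:z} gives
\[
  c^{k+1}_y-z^{k+1}=\frac{y^*+(t_k-1)\ybar^k-t_k\ybar^{k+1}}{t_{k+1}}=r\,(c^k_y-\ybar^{k+1}).
\]
Thus $E_{k+1}$ is at most $r^2$ times the left-hand side of \eqref{eq:E}, and so $t_{k+1}^2E_{k+1}\le t_k^2E_k$. Finally, $t_0=1$ and $t_{k+1}\ge t_k+\frac12$ give $c^0=u^*$ and $t_{k-1}\ge(k+1)/2$. Therefore
\[
  F(u^k)\le E_{k-1}\le\frac{E_0}{t_{k-1}^2}\le\frac{4\,Q(y^*-\ybar^0)}{(k+1)^2}.\tag*{$\Box$}
\]

\begin{rem}\label{rem:faplms}
Suppose more generally that $u^{k+1}$ ends a chain of $n_k\in\{1,2\}$ steps from $z^k$, as it does after a skipping or a regular iteration. Replace Line \ref{line:t} by the rule of the method FALM-S in \cite{gms}, which takes $t_{k+1}$ to be the positive root of $n_{k+1}t_{k+1}(t_{k+1}-1)=n_kt_k^2$. Then \eqref{eq:fistap} still holds.

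Indeed, for a chain $u',u''$ of two steps, testing the second at $u'$ gives $F(u'')\le F(u')$. Adding the two instances of \eqref{eq:step} then shows that $u''$ satisfies \eqref{eq:step} with $Q/2$ in place of $Q$. With $Q/n_k$ in place of $Q$ in $E_k$ and in \eqref{eq:E}, the argument above gives $s_k^2E_k\le Q(y^*-\ybar^0)$, where $s_k=\sqrt{n_k}\,t_k$. Since $s_0\ge1$ and $s_{k+1}^2-\sqrt{n_{k+1}}\,s_{k+1}=s_k^2$, we have $s_{k+1}\ge s_k+\frac12$, and the conclusion follows as before.
\end{rem}

\end{document}
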